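# Kochen–Specker Motifs and the Order of Synergy in Pairwise Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise interactions can generate synergy, but which networks generate synergy of *high order*? We measure order by the ratio of S-information to total correlation, which exceeds 2 exactly when the O-information is negative. On a network of $k$ layers with no edges inside a layer, the order is at most $k$. For Gaussian systems with symmetric couplings and $k\ge3$, we determine exactly when this limit can be approached: the network must contain a motif built from $k$ orthonormal bases. In dimension one these motifs are the antibalanced cliques. Those containing no $k$-clique are the Kochen–Specker sets of quantum foundations. If nodes are Gaussian vectors of unrestricted dimension, the condition becomes that an associated nonlocal game can be won with probability approaching one using maximal entanglement. In that setting, no algorithm approximates the highest order a network supports within any constant factor. We also prove an efficiently computable upper bound in terms of antibalanced triangles. It holds for Gaussian systems at every coupling strength and, up to a universal constant, for zero-field Ising models at every temperature.

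---

*Introduction.*—A system can display high-order statistics although its components interact only in pairs [1–3]. Caprioglio, Mediano and Berthouze [4] related this phenomenon to structural balance. They showed that a weakly coupled Ornstein–Uhlenbeck (OU) process needs antibalanced interaction motifs in order to have negative O-information [5]. Their numerical survey of complete signed graphs found the fully antibalanced ones to be the most synergistic, and they left non-complete graphs for future work. At the other extreme, tree-structured systems are never synergy-dominated [6].

The sign of the O-information does not distinguish a constraint on three variables from a constraint on a thousand. We ask how high an order a given network can reach, and which motifs are responsible. The results of Ref. [4] suggest a natural guess, that synergy of order $k$ needs $k$ mutually coupled units.

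Here we show that this guess fails, and we identify all the motifs of pure order $k$ in $k$-layer Gaussian networks. They include the configurations with which Kochen and Specker ruled out noncontextual hidden variables [7]. No quantum dynamics is involved. The connection arises because a missing edge makes two regression residuals orthogonal. We then extend the correspondence to networks of vector-valued modules, deduce an uncomputability theorem, and bound the order in both Gaussian and Ising systems. None of the results assumes weak coupling.

*Notation and preliminaries.*—Logarithms are natural. For $\mathbf X=(X_v)_{v\in V}$ with $|V|=N$, the total correlation and the S-information are

$$TC=\sum_v H(X_v)-H(\mathbf X),\qquad S=\sum_v I(X_v;\mathbf X_{-v}).$$

The dual total correlation is $DTC=S-TC$, and the O-information is $\Omega=2TC-S$ [5]. When $TC>0$, we call

$$S/TC=2-\Omega/TC$$

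the *order* of the system. Independent parity checks, each on $k$ bits, have order $k$. The differences $S-k\,TC$ were proposed as higher-order analogues of $-\Omega$ in Ref. [8].

A network $G$ is a finite graph with edge signs $s_{uv}=\pm1$. A triangle is *balanced* if its signs multiply to $+1$, and *antibalanced* otherwise. A *Gaussian system on $G$* has a precision matrix $K=\Sigma^{-1}\succ0$ with $K_{uv}=0$ for distinct nonadjacent units and $s_{uv}K_{uv}\le0$ on edges. These are the stationary laws of stable OU processes with symmetric couplings $A$, for which $K=2(\mathbb I-A)$. We have

$$2TC=\log\det K+\sum_v\log\Sigma_{vv},\qquad 2S=\sum_v\log(K_{vv}\Sigma_{vv}).\tag{1}$$

Let $\kappa(G)$ be the supremum of the order over Gaussian systems on $G$, taken to be 1 if $G$ has no edges.

A *$k$-layer network* is partitioned into nonempty sets $V_1,\dots,V_k$, none containing an edge. Every network has this form for some $k$. The units of one layer are independent given the other layers, as in Kahn's entropy argument for bipartite graphs [9]. Hence

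$$\sum_{v\in V_c}I(X_v;\mathbf X_{-v})=TC-T_c,\qquad T_c:=TC(\mathbf X_{V\setminus V_c}).\tag{2}$$

Summing gives $k\,TC-S=\sum_cT_c$, so the order is at most $k$. It approaches $k$ exactly when the synergy becomes *pure*: discarding any one layer leaves a vanishing fraction of the total correlation.

*Gaussian systems.*—A *motif of rank $r\ge1$* in a $k$-layer network consists of $r$ units from each layer, carrying unit vectors $b_v\in\mathbb R^r$ such that

$$\langle b_u,b_v\rangle=0\ \text{ for distinct nonadjacent }u,v,\qquad s_{uv}\langle b_u,b_v\rangle\le0\ \text{ on edges}.\tag{3}$$

Each layer thus carries an orthonormal basis.

*Theorem 1*—Let $G$ be a $k$-layer network with $k\ge3$. Then $\kappa(G)=k$ if and only if $G$ contains a motif of some rank.

For sufficiency, let $B$ have columns $b_v$. Put $K=\mathbb I+tB^{\mathsf T}B$ on the motif and leave the other units independent. Since $BB^{\mathsf T}=k\mathbb I$, every unit of the motif has variance $\sigma=1-t/(1+kt)$, and Eq. (1) gives

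$$2S=rk\log[(1+t)\sigma],\qquad 2TC=r\log(1+kt)+rk\log\sigma.\tag{4}$$

The ratio tends to $k$ as $t\to\infty$.

Necessity is harder, because a system can spread its dependence over many scales. It follows from a stability result whose constants do not depend on $N$.

*Proposition 1*—Consider a Gaussian system of order at least $k-\eta$ on a $k$-layer network, $k\ge3$. Let $L>0$, and suppose that $\alpha:=817k(L+2)\eta\le1$. Then there are an integer $1\le r\le N$, sets $U_c\subseteq V_c$ with $(1-\alpha)r\le|U_c|\le r$, and orthonormal families $(b_v)_{v\in U_c}$ in $\mathbb R^r$ such that, for $c\ne c'$,

$$\left\|\left(\langle b_u,b_v\rangle-\frac{K_{uv}}{\sqrt{K_{uu}K_{vv}}}\right)_{u\in U_c,\,v\in U_{c'}}\right\|_{\rm op}\le4e^{-L/2}.\tag{5}$$

The proof is in the Supplemental Material (SM). To finish Theorem 1, take systems with $\eta\to0$ and set $L=\eta^{-1/2}$. Eventually $\alpha<1/N$, which forces $|U_c|=r$. Along a subsequence, $r$ and the sets $U_c$ are constant and the vectors converge. By Eq. (5), their limits satisfy Eq. (3). ∎

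For $r=1$, Eq. (3) describes a clique with $s_{uv}=-b_ub_v$. This is the antibalanced complete graph singled out in Ref. [4]. If a motif contains no $k$-clique, then one cannot choose a vector from each basis without choosing two orthogonal vectors. This is the definition of a Kochen–Specker set, in the weak form of Ref. [10]. Conversely, any real set of this kind defines a motif without a $k$-clique, by joining the nonorthogonal pairs.

Peres' 24 vectors in $\mathbb R^4$ [11] give an explicit example. Up to normalization and overall signs, the six bases are:

- the coordinate vectors $e_1,\dots,e_4$;
- the $\pm1$ vectors whose entries multiply to $+1$;
- the $\pm1$ vectors whose entries multiply to $-1$;
- $\{e_i\pm e_j,\ e_l\pm e_m\}$, for each of the three pairings of the coordinates.

Suppose a 6-clique used $e_i$, $y$ and $z$ from the first three bases. Its other members would be $e_i+\epsilon_je_j$ for the three indices $j\ne i$. Nonorthogonality forces $y_iy_j=\epsilon_j=z_iz_j$. Hence $y=\pm z$, which is impossible. This network therefore has no 6-clique, yet $\kappa=6$. By Eq. (4), at every $t$ it has the same $S$ and $TC$ as four antibalanced 6-cliques.

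Although cliques do not bound the order, the arrangement of triangles does. Let $\theta(G)$ be the least $\theta\ge1$ for which every unit $w$ admits a symmetric matrix $Y^w$, indexed by its neighbours, with

$$Y^w\succeq\mathbf 1\mathbf 1^{\mathsf T},\qquad Y^w_{uu}=\theta,\qquad Y^w_{uv}\ \begin{cases}=0&\text{if }wuv\text{ is an antibalanced triangle},\\ \ge0&\text{if }wuv\text{ is a balanced triangle}.\end{cases}\tag{6}$$

This is a local, signed version of the Lovász number [12]. As a semidefinite program, it can be computed to any given accuracy in polynomial time.

*Theorem 2*—Every network satisfies $\kappa(G)\le1+\theta(G)$.

The proof (see SM) repeatedly weakens the couplings of the unit that is best predicted by the others. In a $k$-layer network with $k\ge2$, we may take $Y^w_{uv}=k-1$ within a layer and $0$ otherwise. So $\theta\le k-1$, and every motif attains the bound. The bound can also be far smaller than the number of layers. If no triangle is antibalanced, then $Y^w=\mathbf 1\mathbf 1^{\mathsf T}$ gives $\theta=1$. That case is an entropic counterpart of Rosenfeld's bound on almost orthogonal lines [13].

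*Modular Gaussian systems.*—Nodes often represent regions or populations. We now ignore signs and let each $X_v$ be a vector of any finite dimension. The system is jointly Gaussian, and the block $K_{uv}$ vanishes for distinct nonadjacent nodes. Let $\kappa^*(G)\ge1$ be the supremum of the order, with each vector counted as one variable.

A *quantum clique of defect $\varepsilon$* in a $k$-layer network is a family of orthogonal projections $Q_v$ on some $\mathbb R^r$ such that, for all layers $c\ne c'$,

$$\sum_{v\in V_c}Q_v=\mathbb I,\qquad \frac1r\sum_{\substack{u\in V_c,\ v\in V_{c'}\\ u,v\text{ nonadjacent}}}\operatorname{tr}(Q_uQ_v)\le\varepsilon.\tag{7}$$

This notion comes from the theory of nonlocal games [14]. Two separated players are each given a layer and must each name a node in it. They lose if their nodes are distinct and nonadjacent. By measuring the $Q_v$ on a maximally entangled state, they lose with probability at most $\varepsilon$. Without entanglement, they can win with certainty only if $G$ has a $k$-clique.

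*Theorem 3*—Let $G$ be a $k$-layer network with $k\ge3$. Then $\kappa^*(G)=k$ if and only if $G$ has quantum cliques of arbitrarily small defect. If it has none of defect $1/4$, then $\kappa^*(G)\le k-10^{-5}/k$.

The proof (see SM) groups the vectors of Proposition 1 by module. It needs the constants to be independent of $N$, since the modules may be arbitrarily large.

*Theorem 4*—For no constant $C\ge1$ is there an algorithm that, given a finite network $G$, returns a number between $\kappa^*(G)/C$ and $C\kappa^*(G)$.

To prove this, we combine Theorem 3 with the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [15]. We then amplify the gap by substituting the network into itself (see SM).

*Ising systems.*—Both the triangle bound and the failure of the clique picture extend to binary units. A zero-field Ising model on $G$ has law proportional to $\exp(\sum_{\{u,v\}}J_{uv}x_ux_v)$ on $\{\pm1\}^V$. The sum runs over edges, $s_{uv}J_{uv}\ge0$, and the temperature is absorbed into $J$.

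*Theorem 5*—Every zero-field Ising model on $G$ satisfies $S\le[1+170\,\theta(G)]\,TC$.

In particular, without antibalanced triangles the order is bounded independently of size, degree and temperature, however many longer cycles are frustrated. Excluding large cliques has no comparable effect.

*Proposition 2*—For each $\varepsilon>0$ there is an integer $q$ with the following property. For infinitely many $N$, some $N$-unit network with no $q$-clique carries both a Gaussian system and a zero-field Ising model of order at least $N^{1-\varepsilon}$.

The largest possible order on $N$ units is $N$. The proof (see SM) uses the nearly orthogonal sets of Alon and Szegedy [16].

*Conclusion.*—The antibalanced clique is the rank-one member of a family that accounts for all pure order-$k$ synergy in $k$-layer Gaussian networks. The higher-rank members show that clique size can greatly underestimate the order of a network's statistics. For modules of unrestricted dimension, no computable network statistic determines the highest order within a constant factor, although Eq. (6) gives a computable ceiling for scalar units.

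The exact characterizations concern Gaussian systems with symmetric couplings, and orders approaching the number of layers. Below that limit we have only bounds. We have not determined whether the constant 170 in Theorem 5 can be replaced by 1.

---

# Supplemental Material

Sections I, II and III treat scalar Gaussian, modular Gaussian and Ising systems, respectively.

## I. Derivation of the results for Gaussian systems

### A. Step-by-step proof of Proposition 1

Rescale the units so that $\Sigma_{vv}=1$. Then $K_{vv}\ge1$, $2TC=\log\det K$, and $2I(X_v;\mathbf X_{-v})=\log K_{vv}$. Put $W=\Sigma-\mathbb I$ and $D=\sum_cT_c$. By Eq. (2), $D\le\eta\,TC$.

**Step 1: bounding the correlations.** Let

$$h(x)=\frac{x^2}{1+|x|}.$$

This function is even and convex. It satisfies $h(ax)\le a^2h(x)$ for $a\ge1$, and $h(x)\le2[x-\log(1+x)]$ for $x>-1$.

Let $W^{(c)}$ be $W$ with the rows and columns of layer $c$ set to zero. Let $W^{[c]}$ retain only the diagonal block of layer $c$. Both matrices have trace zero, so

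$$\operatorname{tr}h(W^{(c)})\le4T_c,\qquad \operatorname{tr}h(W^{[c]})\le4\,TC(\mathbf X_{V_c})\le4T_{c+1},$$

with layer indices taken modulo $k$. Counting entries gives

$$(k-2)W=\sum_cW^{(c)}-\sum_cW^{[c]}.$$

Thus $W$ is the average of the $2k$ matrices $aW^{(c)}$ and $-aW^{[c]}$, where $a=2k/(k-2)\le6$. Convexity of $M\mapsto\operatorname{tr}h(M)$ yields

$$\operatorname{tr}h(W)\le\frac{36}{2k}\cdot8D\le48D.\tag{S1}$$

**Step 2: bounding the explained variance.** We claim that every layer satisfies

$$\sum_{v\in V_c}\left(1-\frac1{K_{vv}}\right)\le816D.\tag{S2}$$

Obtain $W_0$ from $W$ by replacing each eigenvalue $x$ with $\min(x,1)$, and put $\Sigma_0=\mathbb I+W_0$. Then $0\prec\Sigma_0\preceq\Sigma$ and $\Sigma_0\preceq2\mathbb I$. Since $(x-1)_+\le h(x)$ and $\min(x^2,1)\le2h(x)$,

$$\operatorname{tr}(W-W_0)\le\operatorname{tr}h(W),\qquad\|W_0\|_F^2\le2\operatorname{tr}h(W).$$

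The block of $K$ on $V_c$ is diagonal. Its inverse is the Schur complement of $\Sigma$ onto $V_c$, which dominates that of $\Sigma_0$. Let $f_i$ be orthonormal eigenvectors of the block of $\Sigma_0$ on $V\setminus V_c$, with eigenvalues $\sigma_i$. Let $E_c$ be the coordinate projection onto $V_c$. Taking traces gives

$$\sum_{v\in V_c}\frac1{K_{vv}}\ge|V_c|-\operatorname{tr}h(W)-\sum_i\frac{|E_cW_0f_i|^2}{\sigma_i}.$$

Each term of the last sum is at most $8|W_0f_i|^2$:

- If $\sigma_i\ge1/2$, this is immediate.
- If $\sigma_i<1/2$, then $|W_0f_i|\ge1-\sigma_i>1/2$. The term itself is at most 2, because Cauchy–Schwarz gives $(g^{\mathsf T}\Sigma_0f_i)^2\le2\sigma_i$ for every unit vector $g$ supported on $V_c$.

The sum is therefore at most $16\operatorname{tr}h(W)$. Equation (S2) follows from Eq. (S1), as $17\cdot48=816$.

**Step 3: choosing a scale.** We average over spectral thresholds, a device familiar from Connes' work [17]. Let $n(s)$ count the eigenvalues $\lambda$ of $K$ exceeding $e^s$. Let $n_c(s)$ count the units $v\in V_c$ with $K_{vv}>e^s$. Interlacing gives $n_c(s)\le n(s)$. Because $\sum_\lambda\lambda^{-1}=N$,

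$$\int_1^\infty n(s)\,ds=\sum_\lambda(\log\lambda-1)_+\le\sum_\lambda(\log\lambda-1+\lambda^{-1})=2TC.\tag{S3}$$

For $x,\ell\ge0$ we have $\min(x,\ell)\le(1+\ell)(1-e^{-x})$. Apply this with $x=\log K_{vv}$ and $\ell=L+1$. Equations (2) and (S2) give

$$\int_1^\infty n_c(s+L)\,ds=\sum_{v\in V_c}(\log K_{vv}-L-1)_+\ge2(TC-T_c)-816(L+2)D.$$

Summing over layers,

$$\int_1^\infty\sum_cn_c(s+L)\,ds\ge(2k-\alpha)\,TC.$$

Together with Eq. (S3) and $n_c(s+L)\le n(s)$, this implies

$$\int_1^\infty\sum_c[n(s)-n_c(s+L)]\,ds\le\alpha\,TC,\qquad\int_1^\infty n(s)\,ds\ge TC.$$

Hence some $s\ge1$ has $r:=n(s)>0$ and $\sum_c[r-n_c(s+L)]\le\alpha r$. Fix this $s$. The sets

$$U_c=\{v\in V_c:K_{vv}>e^{s+L}\}$$

have the required sizes.

**Step 4: constructing the vectors.** The unit vectors $\beta_v=K^{1/2}e_v/\sqrt{K_{vv}}$ satisfy

$$\langle\beta_u,\beta_v\rangle=\frac{K_{uv}}{\sqrt{K_{uu}K_{vv}}},\qquad K=\sum_vK_{vv}\,\beta_v\beta_v^{\mathsf T}.$$

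Let $B_c$ have columns $\beta_v$, $v\in U_c$. These columns are orthonormal, and $e^{s+L}B_cB_c^{\mathsf T}\preceq K$.

Let $\Pi$ project onto the $r$-dimensional space spanned by the eigenvectors of $K$ with eigenvalue above $e^s$. Compressing the last inequality to the range of $\mathbb I-\Pi$ gives

$$\|(\mathbb I-\Pi)B_c\|_{\rm op}\le\delta:=e^{-L/2}<1.$$

The singular values of $\Pi B_c$ therefore lie in $[\sqrt{1-\delta^2},1]$. Its polar factor $O_c$ has orthonormal columns in the range of $\Pi$, and $\|O_c-B_c\|_{\rm op}\le2\delta$. Take these columns as the vectors $b_v$. Then $\|O_c^{\mathsf T}O_{c'}-B_c^{\mathsf T}B_{c'}\|_{\rm op}\le4\delta$, which is Eq. (5). ∎

### B. Step-by-step proof of Theorem 2

Write $\theta=\theta(G)$. We must show that $DTC\le\theta\,TC$. Rescale the units so that $K=\mathbb I-A$ with $A_{vv}=0$, and let $\rho_{uv}$ denote the correlation coefficients.

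**Step 1: the most predictable unit.** Suppose $A\ne0$. Choose $w$ maximizing $\Sigma_{ww}$, and put $R^2=1-1/\Sigma_{ww}>0$. We claim that

$$R^2\le\theta\sum_{v\ne w}\rho_{wv}^2.\tag{S4}$$

Let $a=(A_{vw})_{v\ne w}$, let $K'$ be $K$ with unit $w$ deleted, and put $z=K'^{-1}a$. Block inversion gives $R^2=a^{\mathsf T}z$ and $\Sigma_{vw}=\Sigma_{ww}z_v$. By the choice of $w$,

$$\rho_{wv}^2=z_v^2\,\Sigma_{ww}/\Sigma_{vv}\ge z_v^2.$$

The matrix $M_{uv}=a_uK_{uv}a_v$, indexed by the neighbours of $w$, is positive semidefinite. Its off-diagonal entries are $-A_{wu}A_{uv}A_{vw}$. They vanish unless $wuv$ is a triangle, and they are nonpositive on balanced triangles. Equation (6) thus gives

$$a^{\mathsf T}K'a=\operatorname{tr}(M\mathbf 1\mathbf 1^{\mathsf T})\le\operatorname{tr}(MY^w)\le\theta|a|^2.$$

By Cauchy–Schwarz, $|a|^4\le(a^{\mathsf T}K'a)(a^{\mathsf T}K'^{-1}a)$, so $|a|^2\le\theta R^2$. Consequently $R^4\le|a|^2|z|^2\le\theta R^2|z|^2$, which proves Eq. (S4).

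**Step 2: a minimum principle.** For $x\in[0,1]^N$, put

$$K_x=\mathbb I-\operatorname{diag}(x)A\operatorname{diag}(x).$$

This matrix equals $\operatorname{diag}(1-x_v^2)+\operatorname{diag}(x)K\operatorname{diag}(x)$. It is therefore positive definite and defines a system on $G$.

Fix $\theta'>\theta$, and minimize the continuous function $\Phi=\theta'TC-DTC$ over $x$. Suppose the minimizing system has a nonzero coupling. Choose $w$ for that system as in Step 1, so that $x_w>0$. Differentiating Eq. (1) gives

$$\frac{\partial\,TC}{\partial K_{ww}}=-\frac{\Sigma_{ww}}2\sum_{v\ne w}\rho_{wv}^2,\qquad\frac{\partial\,DTC}{\partial K_{ww}}=-\frac{\Sigma_{ww}}2R^2.$$

By Eq. (S4), slightly increasing $K_{ww}$ strictly decreases $\Phi$. After rescaling $X_w$, that change is the same as slightly decreasing $x_w$. This contradicts minimality.

The minimizer therefore has independent units, and the minimum is zero. Taking $x=\mathbf 1$ and $\theta'\downarrow\theta$ completes the proof. ∎

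## II. Derivation of the results for modular Gaussian systems

### A. Proof of Theorem 3

**From high order to a quantum clique.** Take a modular system of order at least $k-\eta$. Choose linear coordinates in each module so that $\Sigma_{vv}=\mathbb I$ and $K_{vv}$ is diagonal. Treating these coordinates as separate units changes neither $S$ nor $TC$. The resulting scalar system still has $k$ layers, so Proposition 1 applies.

Let $Q_v$ be the sum of $b_ib_i^{\mathsf T}$ over the selected coordinates $i$ of module $v$. These projections are mutually orthogonal within each layer. For two distinct layers, the sum of $\operatorname{tr}(Q_uQ_v)$ over nonadjacent pairs is at most the squared Frobenius norm of the matrix in Eq. (5). Hence it is at most $16e^{-L}r$.

In each layer, add the leftover projection $\mathbb I-\sum_{v\in V_c}Q_v$ to one of the $Q_v$. Its rank is at most $\alpha r$, so the preceding sum increases by at most $2\alpha r$. We obtain a quantum clique of defect

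$$16e^{-L}+2\alpha.$$

If $\kappa^*(G)=k$, take $\eta\to0$ and $L=\eta^{-1/2}$, so that the defect tends to zero. If $\kappa^*(G)>k-10^{-5}/k$, take $\eta=10^{-5}/k$ and $L=5$. The defect is then below $0.108+0.115<1/4$.

**From quantum cliques to high order.** Take a quantum clique of defect $\varepsilon$, and let $X_v$ take values in the range of $Q_v$. Nodes with $Q_v=0$ are given independent noise and contribute nothing. Each layer is now identified with $\mathbb R^r$. Put

$$\Gamma=\mathbf 1\mathbf 1^{\mathsf T}\otimes\mathbb I_r,\qquad K^0=\mathbb I+t\Gamma,$$

where $\mathbf 1\in\mathbb R^k$. The values of $S$ and $TC$ for $K^0$ are those of Eq. (4).

The $(u,v)$ block of $\Gamma$ is $Q_uQ_v$. Let $\Delta$ consist of the blocks between distinct nonadjacent nodes. Equation (7) gives $\|\Delta\|_F^2\le k^2\varepsilon r$, and hence $\operatorname{tr}|\Delta|\le k^{3/2}\sqrt\varepsilon\,r$.

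Let $E_v$ be the coordinate projection onto module $v$. The pinching inequality, $M\preceq N\sum_vE_vME_v$ for $M\succeq0$, shows that

$$P=N\sum_vE_v|\Delta|E_v-\Delta$$

is positive semidefinite. Thus $K=K^0+tP$ defines a modular system on $G$.

Since $K^0\succeq\mathbb I$, passing from $K^0$ to $K$ changes every principal log-determinant by at most

$$t\operatorname{tr}P\le tNk^{3/2}\sqrt\varepsilon\,r.$$

Both $S$ and $TC$ are fixed linear combinations of such log-determinants, because $\det\Sigma_{vv}=\det K_{-v}/\det K$. At fixed $t$, the order therefore tends to the ratio given by Eq. (4) as $\varepsilon\to0$. Letting $t\to\infty$ gives $\kappa^*(G)\ge k$, and Eq. (2) gives the reverse inequality. ∎

### B. Proof of Theorem 4

We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen [15], with its perfect strategy written in tracial form [18]. It provides an algorithm that maps each Turing machine to a finite two-player game with these properties:

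- If the machine halts, the game has a perfect strategy with answer probabilities $\operatorname{tr}(Q^x_aQ^y_b)/r$. Here each question $x$ of either player has a projective measurement $(Q^x_a)_a$ on a common space $\mathbb C^r$.
- If it does not halt, no finite-dimensional entangled strategy wins with probability above $1/2$.

**Step 1: the network.** We use the game graph of Ref. [14]. Regard the two players' questions as distinct. Create one layer per question and one node per possible answer. Join nodes in different layers unless they form a losing pair of answers to a pair of questions that can be asked. Adding an unused question if necessary, we have $k\ge3$ layers.

If the machine halts, identify $\mathbb C^r$ with $\mathbb R^{2r}$. The perfect strategy becomes a quantum clique of defect zero, so $\kappa^*(G)=k$.

If the machine does not halt, there is no quantum clique of defect $1/4$, since it would win the game with probability at least $3/4$. Theorem 3 then gives $\kappa^*(G)\le k-10^{-5}/k$.

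**Step 2: substitution.** Form $G\circ F$ by replacing each node of $G$ with a copy of $F$. Join two copies completely when the corresponding nodes of $G$ are adjacent. We claim that

$$\kappa^*(G\circ F)\le\kappa^*(G)\,\kappa^*(F).\tag{S5}$$

Let $\mathbf X_g=(X_{gf})_{f\in F}$ be the variables in copy $g$. Given the other copies, they form a modular Gaussian system on $F$. Since $\kappa^*(F)\ge1$, their contribution to $S$ is

$$\begin{aligned}\sum_fI(X_{gf};\mathbf X_{-g})+S(\mathbf X_g\mid\mathbf X_{-g})&\le\kappa^*(F)\Big[\sum_fI(X_{gf};\mathbf X_{-g})+TC(\mathbf X_g\mid\mathbf X_{-g})\Big]\\&=\kappa^*(F)\big[TC(\mathbf X_g)+I(\mathbf X_g;\mathbf X_{-g})\big].\end{aligned}$$

The copies themselves form a modular system on $G$. If its total correlation is $T$, then $\sum_gI(\mathbf X_g;\mathbf X_{-g})\le\kappa^*(G)T$. The total correlation of the full system is $T+\sum_gTC(\mathbf X_g)$. Summing over $g$ and using $\kappa^*(G)\ge1$ proves Eq. (S5).

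**Step 3: amplification.** Let $G_m=G\circ\cdots\circ G$, with $m$ factors. Products of layers partition it into $k^m$ layers. Tensor products of projections turn a quantum clique of defect zero in $G$ into one in $G_m$.

Thus $\kappa^*(G_m)=k^m$ if the machine halts. Otherwise, Eq. (S5) gives $\kappa^*(G_m)\le(k-10^{-5}/k)^m$. We can compute an $m$ for which the ratio of these two values exceeds $C^2$. Approximating $\kappa^*(G_m)$ within a factor $C$ would then decide the halting problem. ∎

## III. Derivation of the results for Ising systems

### A. Step-by-step proof of Theorem 5

We reveal spins one at a time, as in correlation rounding [19]. The next lemma chooses the spin. Its trial distribution adapts the Gaussian rounding used for cuts in graphs with few triangles [20].

Write $\theta=\theta(G)$, $I_w=I(X_w;\mathbf X_{-w})$ and $I_{uv}=I(X_u;X_v)$.

*Lemma*—Consider an Ising model on $G$ with arbitrary external fields, whose means satisfy $|m_v|\le1/5$ for all $v$. Then some unit $w$ has $I_w\le135\,\theta\sum_{v\ne w}I_{wv}$.

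*Proof.* Let $C_{uv}=\operatorname{Cov}(X_u,X_v)$. Pinsker's inequality gives $I_{uv}\ge C_{uv}^2/2$. Put $\Lambda=25\pi/8$, and let $c_{uv}=\Lambda|C_{uv}|$ on edges and $c_{uv}=0$ elsewhere.

If $\theta\sum_vc_{wv}^2>1$ for some $w$, then

$$I_w\le\log2\le2\Lambda^2(\log2)\,\theta\sum_{v\ne w}I_{wv}.$$

Since $2\Lambda^2\log2<135$, this unit works. Assume from now on that $\theta\sum_vc_{wv}^2\le1$ for every $w$.

Order the units arbitrarily. Let $\ell_w$ have entries $s_{wv}c_{wv}$ at the neighbours $v>w$ and zeros elsewhere. Let $\mathcal L$ be the strictly triangular matrix with these columns. Define

$$\Gamma=\mathbb I+\mathcal L+\mathcal L^{\mathsf T}+\sum_w\operatorname{diag}(\ell_w)\,Y^w\operatorname{diag}(\ell_w),$$

where each $Y^w$ is padded with zeros. Equation (6) has three consequences:

- $\Gamma\succeq(\mathbb I+\mathcal L)(\mathbb I+\mathcal L)^{\mathsf T}$, so $\Gamma\succ0$ and $\det\Gamma\ge1$.
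- $\Gamma_{vv}=1+\theta\sum_{w<v}c_{wv}^2\le2$.
- $s_{uv}\Gamma_{uv}\ge c_{uv}$ on each edge, since every triangle contributes a nonnegative term.

Let $\mathbf Z$ be a centred Gaussian vector with covariance $\Gamma$. Independently at each unit, set $X'_v=\operatorname{sign}Z_v$ with probability $4/5$. Otherwise draw $X'_v$ as an independent spin of mean $5m_v$. Then $\mathbf X'$ has the same single-spin marginals as $\mathbf X$. On each edge,

$$s_{uv}\operatorname{Cov}(X'_u,X'_v)=\frac{16}{25}\cdot\frac2\pi\arcsin\frac{s_{uv}\Gamma_{uv}}{\sqrt{\Gamma_{uu}\Gamma_{vv}}}\ge2|C_{uv}|.\tag{S6}$$

With sums over $e$ running over edges, data processing gives

$$TC(\mathbf X')\le TC(\mathbf Z)\le\frac12\sum_v\log\Gamma_{vv}\le\frac\theta2\sum_ec_e^2.\tag{S7}$$

Now apply the Gibbs variational principle to the trial law of $\mathbf X'$. The field terms cancel because the means agree. Using Eq. (S6),

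$$\sum_e|J_e||C_e|\le H(\mathbf X)-H(\mathbf X')\le TC(\mathbf X').\tag{S8}$$

Finally, consider the law of $\mathbf X$ and the product of the laws of $X_w$ and $\mathbf X_{-w}$. The two Kullback–Leibler divergences between them sum to $\sum_vJ_{wv}C_{wv}$. One of them is $I_w$, so $I_w\le\sum_vJ_{wv}C_{wv}$. Equations (S7) and (S8) now yield

$$\sum_wI_w\le\theta\Lambda^2\sum_eC_e^2\le\theta\Lambda^2\sum_w\sum_{v\ne w}I_{wv}.$$

Since $\Lambda^2<135$, some unit satisfies the claim. ∎

*Proof of Theorem 5.* After any spins have been revealed, the remaining ones form an Ising model with fields on an induced subnetwork. Restricting the matrices $Y^w$ shows that $\theta$ does not increase.

At each step, reveal a spin whose conditional mean exceeds $1/5$ in absolute value, if there is one. Otherwise reveal the spin supplied by the lemma. For any unit $w$,

$$DTC(\mathbf X)=I_w+DTC(\mathbf X_{-w}\mid X_w),\qquad TC(\mathbf X)=\sum_{v\ne w}I_{wv}+TC(\mathbf X_{-w}\mid X_w).$$

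Iterate these identities, evaluating each quantity in the conditional law at the current step:

$$DTC=\mathbb E\sum_{\rm steps}I_w,\qquad TC=\mathbb E\sum_{\rm steps}\sum_{v\ne w}I_{wv}=\mathbb E\sum_{\rm steps}[\log2-H(X_w)].$$

The last equality uses the entropy chain rule and the uniform marginals of the original zero-field model. Every summand is nonnegative.

Steps chosen by the lemma contribute at most $135\,\theta\,TC$ to $DTC$. At every other step, Pinsker's inequality gives $\log2-H(X_w)\ge1/50$, and so

$$I_w\le\log2\le35\,[\log2-H(X_w)].$$

Those steps contribute at most $35\,TC$. Since $\theta\ge1$, we conclude that $DTC\le170\,\theta\,TC$. ∎

### B. Proof of Proposition 2

Fix an integer $p>\max(1,1/\varepsilon)$. By Alon and Szegedy [16], there is an integer $q_0$ such that, for infinitely many $d$, the space $\mathbb R^d$ contains $d^p$ unit vectors with an orthogonal pair among any $q_0$ of them.

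List each vector twice, obtaining $b_1,\dots,b_N$ with $N=2d^p$. Join the nonorthogonal pairs, with signs $s_{uv}=-\operatorname{sign}\langle b_u,b_v\rangle$. This network has no clique of size $q=2q_0$. Let $B$ have columns $b_v$.

**Gaussian system.** Take $K=\mathbb I+tB^{\mathsf T}B$. Its inverse lies between $\mathbb I$ and the orthogonal projection onto $\ker B$. Since every column of $B$ is repeated, $1/2\le\Sigma_{vv}\le1$. Equation (1) gives

$$2S\ge N\log\frac{1+t}2,\qquad2TC\le d\log(1+tN).$$

For large $t$, the order is at least $N/(2d)$.

**Ising model.** Give $x\in\{\pm1\}^N$ weight $e^{-N|Bx|^2}$, and let $Z$ be the mean weight under the uniform law. Under that law, $Bx$ is the difference of two independent, identically distributed vectors in $[-N,N]^d$.

Cover this region by at most $(3N^2)^d$ disjoint cubes of side $1/N$. The two vectors fall in the same cube with probability at least $(3N^2)^{-d}$, and in that event $N|Bx|^2\le d$. Therefore

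$$TC+N\,\mathbb E|B\mathbf X|^2=-\log Z\le d\log(3eN^2).$$

It follows that $TC=O(d\log N)$, and that $|B\mathbf X|<1$ with probability tending to one.

On that event, flipping any one spin makes $|B\mathbf X|>1$. Each spin can thus be recovered from the others by minimizing $|B\mathbf X|$. Fano's inequality gives $S=(1-o(1))N\log2$.

In both systems the order is at least a constant times $N^{1-1/p}/\log N$. This exceeds $N^{1-\varepsilon}$ for large $N$. ∎
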